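# STOCHASTIC ROUNDING IN STATIC-SOURCE ATTENTION: OVERFLOW, UNDERFLOW, AND PRECISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controller that reads an immutable input through a fixed library of deterministic, fixed-dimensional attention kernels needs $P=\Omega(\log N)$ bits of source precision for $N$-bit set disjointness, however long it runs. We determine what happens under fresh stochastic rounding. Our setting is ordered summation, saturating floating point whose exponent bound exceeds its significand length, and an arbitrary controller.

The barrier then fails: five-bit source arithmetic suffices. In each fixed format, with sufficiently large constant dimensions, the optimal cost is $2^{\Theta(N)}$ attention rows and $\Theta(N)$ mutable bits. At fixed dimensions, every program with $P=o(\log N)$ needs $N^{1-o(1)}$ mutable bits and an expected $2^{N^{1-o(1)}}$ overflows.

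Stochastic rounding also helps in polynomial time. One scalar query, repeated $O(N\log N)$ times, recovers the whole input with $P=\log\log N+O(1)$ and value width $O(\log N/\log\log N)$. Deterministic rounding needs width $N/\mathrm{polylog}\,N$ at this precision. A coalescence theorem for saturating accumulators shows that this precision is optimal up to an additive constant for polynomial time, subpolynomial value width, and fixed query dimension and kernel count.

## 1 INTRODUCTION

A deterministic attention row gives the same answer each time it receives the same query. With few bits per scalar there are few queries, so recurrence eventually stops learning about the input. A stochastically rounded row instead returns a fresh sample. Can the distribution of its rounding errors reveal what a deterministic row cannot, and at what cost?

The question comes from *Static-Source Recurrent Attention* (Anonymous, 2026), cited below as SSRA. That paper proves $P=\Omega(\log N)$ for disjointness by tabulating all responses of one input block. Its Appendix I.3 observes that the table does not cover independent stochastic rounding, and leaves that case open. Its cumulative bound can still apply, and gives $Q=\Omega(N)$ rows at fixed precision.

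We settle the question for ordered folds. Saturation at the top of the format lets an accumulator store a long string in the low-order digits of its output probabilities. Underflow at the bottom lets a softmax select a random position and report its address. Lower bounds show that the resources used by these two constructions are necessary.

The table gives the source precision required for disjointness. Kernel count and query dimension are sufficiently large constants, $d_v$ is the value width, and $c>0$ is fixed.

| Regime | Round to nearest (SSRA) | Stochastic rounding |
|---|---|---|
| Fixed $d_v\ge2$, unlimited time and memory | $\Omega(\log N)$ | 5 bits suffice |
| Fixed $d_v$, at most $2^{N^{1-c}}$ overflows | $\Omega(\log N)$ | $\Omega(\log N)$ |
| Fixed $d_v$, at most $N^{1-c}$ mutable bits | $\Omega(\log N)$ | $\Omega(\log N)$ |
| $d_v=\Theta(\log N)$, polynomially many rows | $\Omega(\log N)$ | $\log\log N\pm O(1)$ |

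### 1.1 CORRESPONDENCE WITH THE STATIC-SOURCE MODEL

We keep SSRA's access graph and evaluation order. We make the five rounding nodes in its Equations (1)–(2) stochastic, and specify that overflow saturates. Masks and records are not resampled.

Precision always refers to the source interface. The controller may be any algorithm, which is the generality in which SSRA's response-table bound holds. Our constructions specify dot-product kernels explicitly, but we do not compile their controllers into constant-width $P$-bit slots.

### 1.2 Related work

**Communication and precision.** Sanford et al. (2023) derive attention lower bounds from communication complexity. Chakrabarti et al. (2026) obtain a one-bit precision threshold for one-layer equality testing, using overflow as a signal. Park et al. (2026) recover the order of distinct tokens from non-associative summation. Brösamle & Eckstein (2026) simulate Turing machines at doubly logarithmic precision, with queries of logarithmic dimension. All of these use deterministic arithmetic. The closest work is SSRA, from which we take the indexing of tables by hypothetical maxima and denominators, and the quadratic address scores.

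**Probabilistic automata.** Storing a string in an acceptance probability goes back to Rabin (1963). Aaronson & Drucker (2011) study reading such strings from a coin. Our overflow read realizes this idea with the transitions available inside a normalized attention row. Our memory bound adapts the multiplicative perturbation argument of Greenberg & Weiss (1986) and Dwork & Stockmeyer (1990).

**Stochastic arithmetic and sampling.** Connolly et al. (2021) use the conditional unbiasedness of stochastic rounding to bound numerical error. We combine it with the extremal-trajectory coupling of Propp & Wilson (1996) to bound how much a saturating sum remembers. Lee et al. (2026) add explicit sampling to attention, and SSRA's Appendix I.3 shows that an external random mask defeats the precision bound. Our underflow read generates its mask by rounding alone.

## 2 MODEL AND RESOURCE ACCOUNTING

Logarithms are binary. A *format* $\mathbb F$ has $p\ge1$ fraction bits, normal exponents in $[-e,e]$, and gradual underflow. We assume $e\ge p+2$ throughout. Its least positive element, greatest element, and dynamic range are

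$$\eta=2^{-e-p},\qquad \Lambda=(2-2^{-p})2^e,\qquad \rho=\Lambda/\eta .$$

It has $|\mathbb F|=(e+1)2^{p+2}-1$ elements, and $P=\lceil\log|\mathbb F|\rceil$. The smallest format, $(p,e)=(1,3)$, has $P=5$. SSRA's compiler uses $e=16p$.

**Numerical semantics.** The operation $\mathrm{SR}(t)$ first clips $t$ to $[-\Lambda,\Lambda]$. A representable result is kept. A result between adjacent floats $g<g'$ becomes $g'$ with probability $(t-g)/(g'-g)$, and $g$ otherwise. Every use draws fresh randomness.

There are $J$ kernels. Each assigns position $i\in[n]$ a key in $\mathbb F^{d_k}$ and a value $v_i\in\mathbb F^{d_v}$. These depend deterministically on the input bit $u_i$ and public metadata, including $i$. A query $q\in\mathbb F^{d_k}$ and a key determine a score $\ell_i\in\mathbb F$. A row returns $o\in\mathbb F^{d_v}$, where

$$z=\max_i\ell_i,\qquad a_i=E(\mathrm{SR}(\ell_i-z)),\qquad D=\mathrm{fold}_{i=1}^n\,\mathrm{SR}(D+a_i),\tag{1}$$

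$$w_i=\mathrm{SR}(a_i/D),\qquad o_r=\mathrm{fold}_{i=1}^n\,\mathrm{SR}\big(o_r+\mathrm{SR}(w_iv_{i,r})\big).\tag{2}$$

Folds run left to right from zero. Each $w_i$ is rounded once and shared by all coordinates.

The lower bounds allow any deterministic score map and any deterministic $E$ with values in $\mathbb F\cap[0,1]$ and $E(0)=1$. The constructions use unscaled dot products and $E(t)=\mathrm{RN}(\exp t)$, where RN rounds to nearest.

**Resources.** A *program* consists of the kernels and a possibly randomized controller. The controller starts independently of the input and accesses it only through rows. It *computes* $f$ if, on every input, it halts almost surely and errs with probability at most $1/3$. We count three resources:

- $Q$ is the expected number of rows, maximized over inputs.
- $Q_{\rm ov}\le Q$ counts in the same way the rows whose denominator *overflows*, meaning that some exact sum $D+a_i$ exceeds $\Lambda$.
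- $M$ is the number of mutable bits, including counters and scratch space. The controller has at most $2^M$ states and no external clock.

Any of these may be unbounded. Our constructions bound the number of rows on every execution.

## 3 A COMMUNICATION LAW FOR FRESH ROUNDING

Alice holds a prefix $x$ of the input and Bob holds the remaining block $y$. Let $\mathrm D^\to(f)$ be deterministic one-way communication complexity from Alice to Bob.

**Theorem 1 (Stochastic communication law).** *There is an absolute constant $C$ such that every program computing $f(x,y)$ on $n\ge2$ positions satisfies*

$$\mathrm D^\to(f)\le CJ\,2^{(d_k+2d_v+5)P}\,\log(Q_{\rm ov}+2),\tag{3}$$

$$\mathrm D^\to(f)\le CJ\,2^{(d_k+2d_v+5)P}\,(M+\log n),\tag{4}$$

$$\mathrm D^\to(f)\le CJ\,2^{d_kP}\,d_v^2\,\rho^{10}\log^2\!\big(d_v\rho(Q+2)\big).\tag{5}$$

Bounds (3) and (4) tabulate probabilities and do not restrict running time. They are exponential in $d_v$ because shared weights correlate the coordinates. Bound (5) removes that dependence at the price of a polynomial in the dynamic range. It rests on showing that each accumulator forgets all but its most recent random terms. Appendices B and C give the proofs.

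Let $\mathrm{DISJ}_N(x,y)=1$ when $x,y\in\{0,1\}^N$ have no common 1. Any two values of $x$ are distinguished by a unit vector $y$, so $\mathrm D^\to(\mathrm{DISJ}_N)\ge N$. Bounds (3) and (4) therefore give the following.

**Corollary 2 (Disjointness resources).** *For fixed $J,d_k,d_v$, computing $\mathrm{DISJ}_N$ requires both*

$$\log(Q_{\rm ov}+2)\ge N/2^{O(P)}\qquad\text{and}\qquad M+\log(2N)\ge N/2^{O(P)}.$$

*In particular, programs that never overflow need $P=\Omega(\log N)$, whatever their time and memory.*

## 4 READING THE INPUT THROUGH ROUNDING ERRORS

### 4.1 THE OVERFLOW READ

**Theorem 3 (Disjointness in every format).** *There is an absolute constant $d_0$ such that, in every format and for every $N\ge2$, a program with $J=3$, $d_k=d_0$, and $d_v=2$ computes $\mathrm{DISJ}_N$ with*

$$\log Q=O(N/4^p+\log N),\qquad M=O(N/2^p+2^p\log N+P).$$

*With probability at least $2/3$ it recovers every input bit along the way.*

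One output coordinate identifies the rows whose denominator always rounded down. In those rows the other coordinate follows a Markov chain on the largest floats. Its transition matrices are invertible, and its mass at $\Lambda$ reveals the last bit processed. The output law therefore determines all the bits, from last to first. Appendix D gives the construction.

### 4.2 THE UNDERFLOW READ

**Theorem 4 (One query reads the input).** *Let $n\ge2$ and $e\ge\log n$. There is one kernel with $d_k=1$ and $d_v=2+\lceil O(\log n/P)\rceil$ with the following property. Repeating the query $q=1$ for $\lceil11n\ln(3n)\rceil$ rows recovers the whole $n$-bit input with probability at least $2/3$. No bit is ever reported incorrectly.*

Subtracting the maximum places every other score just above the largest float whose exponential is zero. Rounding then switches each of these positions on with probability about $1/n$. The shared weight carries that choice to all value coordinates, which spell out the position and its bit. Appendix E gives the proof.

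Taking $p=1$ and $e=\max\{3,\lceil\log n\rceil\}$ gives $P=\log\log n+O(1)$ and $d_v=O(\log n/\log\log n)$. With round to nearest and the same $P,J,d_k$, SSRA's Theorem 3 requires $J(d_v+1)P2^{(d_k+2)P}=\Omega(N)$ for disjointness. This forces $d_v\ge N/\mathrm{polylog}\,N$.

## 5 MATCHING BOUNDS

**Time and memory.** Fix $J\ge3$, $d_k\ge d_0$, and $d_v\ge2$. In each fixed format, Corollary 2 and Theorem 3 give optimal costs $Q=2^{\Theta(N)}$ and $M=\Theta(N)$. One program attains both, and neither lower bound restricts the other resource. For SSRA's formats $e=16p$ with $p\le\frac14\log N$, the optimal $\log Q$ and $M$ are both $N/2^{\Theta(P)}$, up to constant factors and an additive $O(\log N)$ in $M$.

**All formats and value widths.** The results combine into one criterion.

**Theorem 5 (Interface threshold).** *Fix $J\ge3$ and $d_k\ge d_0$. There are constants $c,C>0$ with the following property. For large $N$, any format, any $d_v\ge3$, and any row budget $Q\ge N^2$, put*

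$$\Gamma=\min\{d_vP,\ \log(d_v\rho)\}+\log\log Q .$$

*With unrestricted memory, $\mathrm{DISJ}_N$ is computable if $\Gamma\ge C\log N$, and is not computable if $\Gamma\le c\log N$.*

Appendix F gives the proof. With polynomial $Q$ and $d_v=N^{o(1)}$, the theorem forces $\rho=N^{\Omega(1)}$ and $d_vP=\Omega(\log N)$. Since $P\ge\log\log\rho$, the precision in Section 4.2 is optimal up to an additive constant. At that precision its value width is optimal up to a constant factor.

**Scope.** The theorems assume exact rounding probabilities, deterministic scores and exponentials, and ordered folds. Theorem 3 uses saturation, and Theorem 4 uses stochastic rounding in the subtraction $\ell_i-z$. We do not treat tree reductions, and we have not optimized the exponents in Theorem 1.

## REFERENCES

S. Aaronson and A. Drucker. Advice coins for classical and quantum computation. arXiv:1101.5355, 2011.

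Anonymous. Static-source recurrent attention: Time, memory, and precision. Submission to ICLR 2027, 2026.

M. Brösamle and S. Eckstein. The expressive power of low precision softmax transformers with (summarized) chain-of-thought. arXiv:2605.18079, 2026.

S. Chakrabarti, T. Pitassi, and J. Alman. Complexity-theoretic tradeoffs between precision and expressivity in transformers. arXiv:2602.02707, 2026.

M. P. Connolly, N. J. Higham, and T. Mary. Stochastic rounding and its probabilistic backward error analysis. *SIAM Journal on Scientific Computing*, 43(1), 2021.

C. Dwork and L. Stockmeyer. A time complexity gap for two-way probabilistic finite-state automata. *SIAM Journal on Computing*, 19(6), 1990.

A. G. Greenberg and A. Weiss. A lower bound for probabilistic algorithms for finite state machines. *Journal of Computer and System Sciences*, 33(1), 1986.

K. Lee et al. Stochastic sparse attention for memory-bound inference. arXiv:2605.01910, 2026.

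S. Park, Y. Park, and G. Hwang. On the expressive power of floating-point transformers. arXiv:2601.16450, 2026.

J. Pitman and W. Tang. Tree formulas, mean first passage times and Kemeny's constant of a Markov chain. *Bernoulli*, 24(3), 2018.

J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 9, 1996.

M. O. Rabin. Probabilistic automata. *Information and Control*, 6(3), 1963.

C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.

## A NUMERICAL FACTS

Write $\phi=|\mathbb F|$. Since $\rho=(2^{p+1}-1)4^e$ and $e\ge p+2$, we have $\log\rho\le\phi\le\rho<2^{3e}$. The denominator fold never decreases. It ends at $D\ge1$, because some $a_i$ equals 1.

**Lemma 6 (Rounding probabilities).** *Each possible outcome of rounding a sum or difference of two floats has probability at least $\rho^{-1}$. For a product or quotient the bound is $\rho^{-2}$.*

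*Proof.* Floats are multiples of $\eta$, hence of $\eta^2$. A nonzero distance from the exact result to a float is therefore at least $\eta$ for a sum or difference, and at least $\eta^2$ for a product. For a quotient, $a/D-g=(a-gD)/D$ gives at least $\eta^2/\Lambda$. Divide by the gap between adjacent floats, which is at most $\Lambda$, and use $\Lambda\ge1$. □

**Lemma 7 (Detecting a denominator).** *If $0\le k\le p+1$ is an integer and $D\ge2^k$ is a float, then $\mathrm{SR}(1/D)=2^{-k}$ exactly when $D=2^k$.*

*Proof.* The quotient is exact when $D=2^k$. Otherwise $D\ge2^k(1+2^{-p})$, so $1/D\le2^{-k}(1-2^{-p-1})$. The right side is a float because $e\ge p+2$, and rounding cannot exceed it. □

## B PROBABILITY TABLES

**The protocol.** All three bounds use the same outline. For each kernel and query, Alice sends her largest score. For each float $z$ at least that large, she also sends a *sketch* of her block under the hypothesis that $z$ is the global maximum. There are at most $J\phi^{d_k+1}$ sketches.

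Bob determines the true $z$ for each query and uses that sketch to approximate the response law. Any missing probability mass aborts the simulation. He computes the controller's acceptance probability under these laws and outputs 1 if it exceeds $1/2$.

This protocol is deterministic. It is correct whenever the simulated acceptance probability is within $1/10$ of the true one. Couple the two executions until their first differing response. The difference in acceptance probabilities is then at most the expected sum, over the rows of the true execution, of the total variation errors of those rows.

Fix a kernel, a query, and $z$. Call a position *live* if $\Pr[a_i>0]>0$. By Lemma 6, that probability is then at least $\rho^{-1}$. Other positions add exact zeros to every fold. The *list sketch* gives the scores and values of Alice's live positions in order. It determines the response law exactly.

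**The table.** For floats $d$ and $D\ge1$ and a vector $o'\in\mathbb F^{d_v}$, let $\alpha(d,D,o')$ be the probability of the following event. Alice's denominator fold ends at $d$, and her output folds, run with the same $a_i$ and with divisor $D$, end at $o'$.

Let $\beta(d,D,o',o)$ be the probability that Bob's denominator fold takes $d$ to $D$, and that his output folds with divisor $D$ take $o'$ to $o$. For fixed arguments these events use disjoint random choices. Hence the response law is

$$\mu(o)=\sum_{d,D,o'}\alpha(d,D,o')\,\beta(d,D,o',o),\qquad\text{with}\quad \sum_o\beta(d,D,o',o)\le1.\tag{T}$$

Bob knows $\beta$. The table $\alpha$ has at most $\phi^{d_v+2}$ entries.

*Proof of (3).* Call a row *dense* if Alice has more than $\phi$ live positions. For other rows she sends the list sketch.

In a dense row, with probability at least $\rho^{-2\phi}$, each of her first $\phi$ live positions has $a_i>0$ and its addition does not round down. Each such addition raises the accumulator or overflows. There are fewer than $\phi$ positive floats, so at least one overflows. This probability bound holds conditionally on all earlier rows. The expected number of dense rows is therefore at most $\rho^{2\phi}Q_{\rm ov}$.

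Put $\delta=\rho^{-2\phi}/(10(Q_{\rm ov}+1))$. For dense rows Alice sends $\alpha$, rounded down to multiples of $\delta/\phi^{d_v+2}$. By (T), Bob obtains a lower approximation to $\mu$ that misses mass at most $\delta$. The total error is at most $1/10$.

Since $\log\rho\le\phi$, each entry takes

$$O\big(d_vP+\phi^2+\log(Q_{\rm ov}+2)\big)=O\big(2^{(d_v+2)P}\log(Q_{\rm ov}+2)\big)$$

bits. There are at most $J\phi^{d_k+d_v+3}$ entries. The maxima and list sketches fit within the same bound, which proves (3). □

*Proof of (4).* An outcome of Alice's computation involves at most $(3+2d_v)n$ roundings. By Lemma 6, each nonzero entry of $\alpha$ is at least $\rho^{-2(3+2d_v)n}$.

Put $\zeta=2^{-M}/100$. Alice sends each entry's binary exponent and leading bits, giving $\tilde\alpha\in[(1-\zeta)\alpha,\alpha]$. This takes $O(M+\log n+\log d_v+P)$ bits per entry. Bob evaluates (T) and normalizes. Each response probability changes by a factor between $1-\zeta$ and $(1-\zeta)^{-1}$. The same then holds for each transition probability of the controller's Markov chain.

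We use the forest formula for absorption probabilities (see Pitman & Tang, 2018). Consider a finite chain in which every state can reach an absorbing state. A *forest* chooses one outgoing edge at each nonabsorbing state and has no cycle. Its weight is the product of its transition probabilities. The probability of absorption in a set $R$ from a state $s$ equals the total weight of forests leading $s$ into $R$, divided by the total weight of all forests.

Apply this to the reachable controller states, which are the same for both chains. Almost-sure halting supplies the hypothesis. A forest has at most $2^M$ edges, and $(1-\zeta)^{2\cdot2^M}\ge0.98$. The acceptance probability therefore changes by a factor between $0.98$ and $1/0.98$. Multiplying the entry length by the number of entries proves (4). □

## C COALESCENCE AND THE DYNAMIC-RANGE BOUND

Implement each rounding by comparing its upward probability with a uniform threshold in $[0,1)$. For a fixed threshold, $\mathrm{SR}$ is nondecreasing.

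**Lemma 8 (Saturating sums forget).** *Let $\tau_1,\dots,\tau_L$ be independent $\mathbb F$-valued variables with $\sum_t\operatorname{Var}\tau_t\ge1600\Lambda^2$. Run $Y_t=\mathrm{SR}(Y_{t-1}+\tau_t)$ from every initial float, with common terms and thresholds. With probability at least $1/2$, all trajectories end at the same value.*

No assumption is made on the means of the terms.

*Proof.* Let $Y^+$ and $Y^-$ start at $\Lambda$ and $-\Lambda$. They enclose all other trajectories and stay together once they meet. Define the clipped amounts

$$c_t^\pm=Y^\pm_{t-1}+\tau_t-\operatorname{clip}(Y^\pm_{t-1}+\tau_t),\qquad \gamma_t=c_t^+-c_t^-\ge0 .$$

Rounding after clipping is unbiased. Step $t$ therefore reduces $\mathbb E[Y^+-Y^-]$ by exactly $\mathbb E\gamma_t$, and so $\mathbb E\sum_t\gamma_t\le2\Lambda$.

Let $\mathcal A$ be the event that the two trajectories never meet and $\sum_t\gamma_t\le8\Lambda$. By Markov's inequality, it suffices to prove $\Pr[\mathcal A]\le1/4$.

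If $Y^+$ is clipped at the bottom, or $Y^-$ at the top, the trajectories meet. On $\mathcal A$ we thus have $c_t^-\le0\le c_t^+\le\gamma_t$ for all $t$. Put

$$X_t=Y_t^+-\Lambda+\sum_{i\le t}c_i^+=\sum_{i\le t}(\tau_i+\varepsilon_i),$$

where $\varepsilon_i$ is the rounding error of $Y^+$ after clipping. On $\mathcal A$, every $X_t$ lies in $[-2\Lambda,8\Lambda]$.

Each $\varepsilon_t$ has magnitude at most $\Lambda$, and has mean zero given the past and $\tau_t$. Take an independent copy $X'$ of the whole process. Then $Z=X-X'$ is a martingale. Its increments have magnitude at most $4\Lambda$ and conditional variance at least $2\operatorname{Var}\tau_t$.

Let $\sigma$ be the first time that $|Z|>10\Lambda$, or $L$ if there is none. Then $|Z_\sigma|\le14\Lambda$. If $\mathcal A$ holds in both copies, then $\sigma=L$. Hence

$$196\Lambda^2\ \ge\ \mathbb EZ_\sigma^2\ \ge\ \mathbb E\sum_{t\le\sigma}2\operatorname{Var}\tau_t\ \ge\ 3200\Lambda^2\Pr[\mathcal A]^2 .$$

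This gives $\Pr[\mathcal A]<1/4$. □

*Proof of (5).* Put

$$\delta=\frac1{30(Q+1)},\qquad h=\lceil\log(d_v/\delta)\rceil,\qquad K=6400\rho^7h .$$

If Alice has at most $K$ live positions, she sends the list sketch. Otherwise we modify the row in three steps. Each changes its law by at most $\delta$ in total variation.

*Step 1: fix the denominator.* While $D<\Lambda$, a live position raises $D$ with probability at least $\rho^{-2}$. Fewer than $\rho$ increases reach $\Lambda$, where $D$ stays. By Markov's inequality, any $2\rho^3$ consecutive live positions reach $\Lambda$ with probability at least $1/2$, from any starting value. Thus $\Pr[D\ne\Lambda]\le2^{-h}\le\delta$.

Replace the divisor in (2) by $\Lambda$. The vectors of terms $\tau_{i,r}=\mathrm{SR}(w_iv_{i,r})$ are now independent across positions $i$.

*Step 2: discard old random terms.* A term is produced by one subtraction, one division, and one multiplication. By Lemma 6, each of its possible values has probability at least $\rho^{-5}$. A nonconstant term has a possible value at distance at least $\eta/2$ from its mean. Its variance is therefore at least $\rho^{-5}\eta^2/4=\Lambda^2/(4\rho^7)$.

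Suppose coordinate $r$ has more than $K$ nonconstant terms in Alice's block. Set $v_{i,r}=0$ at every position preceding the last $K$ of them. The remaining suffix of her block splits into $h$ intervals, each satisfying Lemma 8. These intervals coalesce independently, and coalescence in any one erases the modification. Her final accumulator changes with probability at most $2^{-h}$. A union bound over coordinates gives $\delta$.

*Step 3: summarize the constant stretches.* Mark each of Alice's positions that still has a nonconstant term. There are at most $d_vK$ marked positions. She sends their scores and modified values.

The unmarked positions form at most $d_vK+1$ stretches. Within a stretch all terms are constant, so the coordinates evolve independently, each using its own addition thresholds. For each stretch and coordinate, Alice sends the $\phi\times\phi$ transition matrix. She rounds its entries down to multiples of $\delta/(\phi d_v(d_vK+1))$. The total missing mass is at most $\delta$.

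Bob composes these transitions with the marked steps to obtain the joint law of Alice's accumulators. He continues over his block with divisor $\Lambda$. The error is at most $3\delta$ per row, hence at most $1/10$ overall.

A sketch has length

$$O\big(d_v^2K\phi^2\log(d_vK\phi/\delta)\big)=O\big(d_v^2\rho^9\log^2(d_v\rho(Q+2))\big).$$

There are at most $J2^{d_kP}\rho$ sketches, which proves (5). □

## D THE OVERFLOW READ

### D.1 Addressing

Let $\lambda$ be the least power of two that is at least $e+p+1$. Then $\lambda\le\min\{4e,2^e\}$, and $E(t)=0$ for $t\le-\lambda$.

**Lemma 9 (Tag selection).** *There is an absolute constant $d_0$ with the following property. Give each position two tags, each an integer in $[0,2^{9p})$ or a wildcard. There are keys in $\mathbb F^{d_0}$, and a query for each pair of integers in that range, whose rounded dot product is $0$ when both tags match and at most $-\lambda$ otherwise.*

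*Proof.* Wildcards receive zero key coordinates. For $p$ above an absolute constant, write tags using $O(1)$ digits of $\lfloor p/4\rfloor$ bits. A key digit $g$ and a query digit $g'$ use the coordinates

$$(-\lambda g^2,\ 2\lambda g,\ -\lambda)\quad\text{and}\quad(1,\ g',\ g'^2).$$

They contribute $-\lambda(g-g')^2$. Every key entry, product, and partial sum is $\lambda$ times an integer of magnitude $O(2^{p/2})$. For large $p$ these are representable, since $\lambda\le4e$ and $e\ge p$. The query entries are representable too.

For bounded $p$, use $O(1)$ binary digits with coordinates $(-\lambda g,-\lambda(1-g))$ and $(1-g',g')$. Every product is $0$ or $-\lambda$. Monotonicity of rounding gives the claim. □

When some position matches, $z=0$. Matching positions have $a_i=1$, and we call them *active*. All others add exact zeros.

### D.2 Proof of Theorem 3

**Layout.** Put $G=2^{p+2}$ and $m=\lceil N/4^p\rceil$. Cut both blocks identically into at most $4^p$ windows each, of length at most $m$. Number positions within each window from 1.

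The first $4G$ positions and the last position of each window are *exceptional*. There are fewer than $2^{3p+6}\le2^{9p}$ of them. Kernel 2 gives them distinct tags and value $u_i$, and gives all other positions an unused tag. One row then reads any exceptional bit exactly.

In kernel $j\in\{0,1\}$, positions of parity $j$ are *data* positions and the rest are *pumps*. The first value coordinate is $2^e$ at a pump and $-2^eu_i$ at a data position. The second coordinate is 1 at the first pump of each window and 0 elsewhere.

The first tag names the window. The second is a wildcard at pumps, the position modulo $2G$ at nonexceptional data positions, and the unused value $2G$ at exceptional data positions. A query names a window and a residue $c$, and uses kernel $c\bmod2$.

Consider such a query with active data bits $b_1,\dots,b_k$, where $k\ge1$. At least $2G$ active pumps precede $b_1$. Exactly $G$ lie between consecutive bits, and at least one follows $b_k$. The number $m'\le m$ of active positions is public.

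**The denominator.** The fold counts exactly to $2^{p+1}$, where the spacing becomes 2. Each further active position leaves it there with probability $1/2$. The event $\mathcal G=\{D=2^{p+1}\}$ thus has probability $2^{-(m'-2^{p+1})}$. It is independent of the thresholds used in the output folds.

The second output coordinate equals the first pump's weight. By Lemma 7, it equals $2^{-p-1}$ exactly on $\mathcal G$. So the controller observes whether $\mathcal G$ occurred.

**The accumulator.** Condition on $\mathcal G$ and put $\Delta=2^{e-p}$. A pump adds $\Delta/2$ to the first coordinate, and a bit $b$ adds $-b\Delta/2$. The first $G/2$ pumps take the accumulator exactly to $2^e$.

Identify the float $2^e+s\Delta$ with $s\in\{0,\dots,S\}$, where $S=2^p-1$ corresponds to $\Lambda$. A pump acts by the following matrix $A$. A state $s<S$ stays or increases by one, each with probability $1/2$. State $S$ stays, by saturation. This matrix is triangular with nonzero diagonal, hence invertible.

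Let $B_b$ describe a bit $b$ followed by one pump. Then $B_0=A$. The matrix $B_1$ acts as follows:

- State $0$ is fixed. The spacing below $2^e$ is $\Delta/2$, so both additions are exact.
- A state $0<s<S$ moves to $s-1,s,s+1$ with probabilities $\frac14,\frac12,\frac14$.
- State $S$ moves to $S-1,S$ with probabilities $\frac14,\frac34$.

Thus $B_1$ is block triangular, with diagonal blocks $(1)$ and a symmetric matrix $B'$ on $\{1,\dots,S\}$. For $\xi\in\mathbb R^S$,

$$4\,\xi^\top B'\xi=\xi_1^2+\sum_{s=1}^{S-1}(\xi_s+\xi_{s+1})^2+2\xi_S^2 .$$

This form is positive definite, so $B_1$ is invertible.

**The law determines the bits.** Conditional on $\mathcal G$, the final law is

$$\nu_0\,(A^{G-1}B_{b_1})\cdots(A^{G-1}B_{b_k})\,A^t,\tag{L}$$

where the law $\nu_0$ and the integer $t\ge0$ are public. For any law $\nu$, Chebyshev's inequality gives

$$(\nu A^{G-1}B_0)(S)\ \ge\ \Pr[\mathrm{Bin}(G,\tfrac12)\ge S]\ \ge\ 1-\frac{2^p}{(2^p+2)^2}\ \ge\ \frac78 .$$

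In contrast, $(\nu A^{G-1}B_1)(S)\le3/4$, because every entry in the last column of $B_1$ is at most $3/4$.

Given (L), multiply by $A^{-t}$ and read $b_k$ from the mass at $S$. Multiply by $(A^{G-1}B_{b_k})^{-1}$ and repeat. Distinct strings therefore have distinct laws.

**Sampling and decoding.** Let $\pi(s)$ be the probability that $\mathcal G$ occurs and the final state is $s$. It is a multiple of $2^{-2m}$. Repeat the query

$$R=\lceil2\cdot16^m\ln(12N2^p)\rceil$$

times. By Hoeffding's inequality, an empirical frequency differs from $\pi(s)$ by at least $2^{-2m-1}$ with probability at most $1/(6N2^p)$. There are at most $2N$ queries and $2^p$ states per query. With probability at least $2/3$, rounding the frequencies to multiples of $2^{-2m}$ recovers every $\pi$ exactly.

The controller tries all candidate strings and computes their integer vectors $2^{2m}\pi$ until one matches. If none matches, it halts with an arbitrary answer. It handles corresponding queries for $x$ and $y$ consecutively, tests their bits for overlap, and reuses the space. It handles exceptional positions in pairs in the same way.

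If any nonexceptional position exists, then $2^p\le N$ and $Q\le2NR$. Otherwise $Q=2N$. In both cases $\log Q=O(m+\log N)$. Counters, decoding, and row buffers use $O(2^p(m+\log N)+P)$ bits. Substituting $m$ proves the theorem. □

## E THE UNDERFLOW READ

*Proof of Theorem 4.* **Scores.** Let $t$ be the least float with $E(t)>0$. Since $E(-\Lambda)=0$, it has a predecessor $t'$, and

$$\exp t'\le\eta/2\le2^{-2p-3}.$$

Hence $t'<t\le-2$, and the gap $g=t-t'$ is a power of two with $2^{-p}\le g\le|t|/2$. It follows that $|t|\ge\frac23|t'|$. Thus $a=E(t)$ satisfies $\eta\le a\le2^{-p-2}$.

Put $\theta=2^{-\lceil\log n\rceil}$. Since $e\ge\log n$, the power of two $\theta g$ is at least $\eta$, and so is a float. Give position 1 the key $-\theta g$ and every other position the key $t'$.

For $q=1$ we have $z=-\theta g$ and $a_1=1$. For $i\ge2$, the difference $\ell_i-z=t'+\theta g$ rounds to $t$ with probability $\theta$, and to $t'$ otherwise. So each such position is independently *selected*, with $a_i=a$, with probability $\theta$. Otherwise $a_i=0$.

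**Values.** Let $V$ contain every fourth float in $[2^p,2^e]$, starting at $2^p$. Then $|V|\ge2$ and

$$|V|>(e-p)2^{p-2}\ge\frac{e\,2^{p-1}}{p+2},$$

so $\log|V|=\Omega(P)$. Position 1 has value $(2u_1-1,0,\dots,0)$. A position $i\ge2$ has first coordinate 0 and second coordinate $2^p$. Its remaining $\lceil\log(2n)/\log|V|\rceil$ coordinates encode $(i,u_i)$ as a word over $V$.

**Decoding.** We have $o_1=\pm w_1$. By Lemma 7, $|o_1|=1$ exactly when $D=1$. In that case the sign of $o_1$ gives $u_1$, and $w_i=a_i$ for all $i$. The coordinate $o_2$ is then $0$, $a2^p$, or at least $2a2^p$, according as zero, one, or several positions were selected.

The controller keeps the rows with $|o_1|=1$ and $o_2=a2^p$. In such a row, each remaining coordinate is $\mathrm{SR}(av)$ for a letter $v$ of the selected position.

The product $av$ lies in the normal range $[2^{-e},2^e]$. Rounding therefore changes it by a factor of at most $1+2^{-p}$ in either direction. Consecutive letters have ratio at least $(1+2^{-p-1})^4>(1+2^{-p})^2$. Their possible outputs are disjoint, so the row determines $(i,u_i)$ without error.

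**Coverage.** Fix $i\ge2$. The probability that only $i$ is selected and that $1+a$ rounds to 1 is

$$\theta(1-\theta)^{n-2}(1-a2^p)\ \ge\ \frac1{2n}\cdot\frac14\cdot\frac34\ >\ \frac1{11n}.$$

After $\lceil11n\ln(3n)\rceil$ rows, a union bound shows that some position is missed with probability at most $1/3$. □

## F THE INTERFACE THRESHOLD

*Proof of Theorem 5.* Suppose a program computes $\mathrm{DISJ}_N$ within the budget. Taking logarithms in (3) gives

$$\log N=O(d_vP+\log\log Q).$$

Taking logarithms in (5), and using $P\le\log\rho+1$, gives

$$\log N=O(\log(d_v\rho)+\log\log Q).$$

Together these give $\Gamma=\Omega(\log N)$.

Conversely, let $\Gamma\ge C\log N$ for a large constant $C$. If $\log\log Q\ge\frac C2\log N$, then $Q\ge2^{N^2}$ and Theorem 3 applies. Otherwise both $d_vP$ and $\log(d_v\rho)$ are at least $\frac C2\log N$. Two cases remain.

If $d_v\ge2N$, use zero scores and let $v_i$ be $u_i$ times the $i$th unit vector. Every weight is positive, because $1/D\ge1/\Lambda\ge\eta$. Thus $o_i\ne0$ exactly when $u_i=1$, and one row reveals the input.

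If $d_v<2N$, then $2^{3e}>\rho\ge N^{C/2-1}/2$, so $e\ge\log(2N)$. Also $(d_v-2)P\ge d_vP/3\ge\frac C6\log N$, which provides the value width needed in Theorem 4. That theorem recovers the input in $O(N\log N)\le Q$ rows. □
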